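# Incentivized Exploration of an MDP Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** If self-interested agents can be persuaded to explore an entire MDP, how long can the persuasion take? Simchowitz and Slivkins achieve a singly exponential number of episodes, assuming that every reward has a fair chance of being very small. We show that without such an assumption the answer is doubly exponential. We construct deterministic MDPs with $S$ states, $A$ actions and $H$ stages which an incentive-compatible algorithm can explore completely, but only after $\exp(\min(S,A)^{\Omega(H)})$ episodes. All rewards and transitions are independent under the prior, which is described by fractions with polynomial denominators. We give an upper bound of the same form. The construction also yields regret exponential in $H$, and shows that deciding whether complete exploration is possible is EXP-complete.

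## 1 Introduction

How slow can exploration be when it is delegated to agents who only care about their own rewards? Simchowitz and Slivkins (2024) introduced *incentivized reinforcement learning*, in which a principal recommends policies for an unknown MDP and every recommendation must be in the agent's interest. Treating each policy as a bandit arm leads to a doubly exponential number of episodes. Their main result removes one exponential. Suppose the rewards are independent of each other and of the transitions, have prior means at least $r_{\min}>0$, and each falls below $r_{\min}/2H$ with probability at least $\mathcal C>0$. Then their algorithm, Hidden Hallucination, explores a deterministic MDP in $\mathcal C^{-SAH}\cdot O(SAH^2/r_{\min})$ episodes.

One might hope that such assumptions only serve to make exploration possible. In bandits with independent arms, a similar condition is essentially necessary for exploring all arms (Sellke and Slivkins, 2023). A natural next step, proposed by Simchowitz and Slivkins, is to explore whatever can be explored. We show that the second exponential then returns, for every algorithm, even when everything can be explored.

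**Problem formulation.** We use their basic model. An MDP model $\mu$ assigns a reward in $[0,1]$ and a next state to each *triple* $(x,a,h)\in[S]\times[A]\times[H]$. The initial state is fixed. A policy $\pi:[S]\times[H]\to[A]$ collects total reward $V(\pi;\mu)$. The true model $\mu_\star$ is drawn once from a known prior with finite support.

In episode $k$, the algorithm recommends a policy $\pi_k$ and observes its trajectory, including the rewards. It is *Bayesian incentive-compatible* (BIC) if
$$\mathbb E\big[\mathbf 1\{\pi_k=\pi\}\,(V(\pi;\mu_\star)-V(\sigma;\mu_\star))\big]\ge0\quad\text{for all }k\text{ and all policies }\pi,\sigma.\tag{1.1}$$
By the revelation principle, this also covers algorithms that send arbitrary signals.

The algorithm *traverses* the MDP if it visits every triple reachable in $\mu_\star$. A triple is *explorable in $\mu$* if some BIC algorithm visits it with positive probability when $\mu_\star=\mu$. The regret of episode $k$ is $\mathbb E[\max_\pi V(\pi;\mu_\star)-V(\pi_k;\mu_\star)]$.

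A prior is *fully independent* if all rewards and next states are mutually independent. It is *simple* if, in addition, each reward takes at most two values, and all reward values and marginal probabilities are fractions with denominators at most $\mathrm{poly}(SAH)$.

**Challenges.** A prior that contains a doubly exponentially small number can trivially be slow to explore. A simple prior contains no such number, and each of its models has probability at least $\exp(-\mathrm{poly}(SAH))$. The small number must therefore come from exponentially many incentive constraints whose effects multiply.

Independence makes this hard to arrange. Each random variable belongs to a single triple, and a policy that passes through this triple forgets how it arrived. The principal can also reserve a recommendation for models in which all the alternatives are unlucky. Finally, the constraints must leave enough room to visit every reachable triple in every model.

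**Results and techniques.** We prove four results.

- There is a simple prior for which a BIC algorithm traverses with probability one, but traversal with probability $1/2$ takes $\exp(\min(S,A)^{\Omega(H)})$ episodes (Theorem 3.1). For constant $S$ and $A$, this is $2^{2^{\Omega(H)}}$.
- For any prior whose rewards and probabilities have a common denominator with polynomially many bits, $\exp((SA)^{O(H)})$ episodes suffice to visit all explorable triples (Theorem 4.1). So the worst case is $\exp((SA)^{\Theta(H)})$ when $S$ and $A$ are large enough and polynomially related. With known transitions, one exponential suffices.
- Deciding whether a fully independent prior can be traversed is EXP-complete (Theorem 4.2). Thus, unconditionally, there is no polynomial-time test.
- There is a simple prior for which BIC algorithms can learn the optimal policy, but all of them incur total regret $2^{\Omega(H)}$ (Theorem 5.1).

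The three negative results come from one construction, which embeds an exponentially large linear program into the constraints (1.1).

**Discussion and limitations.** Our priors have $\mathcal C=0$, so they limit how far the theorem of Simchowitz and Slivkins extends. They do not address the best rate under its assumptions. Our lower bounds concern exact incentive-compatibility and do not apply to agents who tolerate a small loss.

**Some notation.** For a finite measure $q$, write $q[g]$ for the integral of $g$ and $\|q\|$ for the total mass. We abbreviate $V(\pi;\mu_\star)$ to $V(\pi)$.

**Map of the paper.** Section 2 gives the construction and Section 3 proves the main lower bound. Section 4 contains the upper bound and the hardness result. Section 5 treats regret. Two proofs are deferred to the appendices.

### 1.1 Related Work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). Mansour et al. (2020) developed the technique of hiding exploration among exploitation. Mansour et al. (2022) defined explorable actions and showed how to explore all of them by repeatedly solving linear programs. Our upper bound is their procedure combined with a rank estimate.

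The closest lower bounds are singly exponential in the size of the problem. For independent arms with priors from a fixed collection, Sellke and Slivkins (2023) show that the time to sample all arms is either polynomial or exponential in their number. Sellke (2023) gives a $d$-dimensional linear bandit that needs $e^{\Omega(d)}$ rounds. Like these papers, we bound what a single recommendation can achieve. Hu et al. (2022) and Sellke (2023) also study combinatorial semi-bandits, which correspond to known transitions. We know of no earlier doubly exponential lower bound for priors described by polynomially many bits.

Gan et al. (2022) and Wu et al. (2022) study persuasion in MDPs where the principal observes an exogenous parameter. Outside incentivized exploration, doubly exponentially small probabilities arise in concurrent reachability games (Hansen et al., 2009), and succinct zero-sum games are EXP-complete (Feigenbaum et al., 1995). Our use of claims that can be challenged is reminiscent of refereed games (Feige and Kilian, 1997). Gray codes and the encoding of computations by linear inequalities are classical.

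## 2 Our Construction: Claims and Challenges

**Preliminaries: box systems.** Fix $m,n\ge2$ and $\Sigma=\{0,\dots,m-1\}$. A *word* is an element $y\in\Sigma^n$, and its last letter is its *label*.

A *box system* is a directed multigraph with layers $1,\dots,n$ and a single source in layer 1. Edges join consecutive layers, and every node lies on a path from the source to layer $n$. Each edge carries a set $C\subseteq\Sigma$. Each node of layer $n$ carries a *bet* $g:\Sigma\to\{-G,\dots,G\}$, for an integer $G\ge1$. A path $t$ with sets $C_1,\dots,C_{n-1}$ and bet $g$ defines the *test*
$$g_t(y)=g(y_n)\prod_{i<n}\mathbf 1\{y_i\in C_i\}.$$
Some labels are designated as *goal labels*, and $\mathsf{Goal}$ is the set of words with such a label. The system has *width* $w$ if there are at most $w$ edges between consecutive layers and at most $w/m$ nodes in layer $n$.

**Definition 2.1.** A box system is *feasible* if some distribution $q$ on words has $q(\mathsf{Goal})>0$ and $q[g_t]\le0$ for all tests $t$. It is *$v$-bounded* if, for every finite measure $q$ and every $\eta\ge0$,
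$$q[g_t]\le\eta\ \text{ for all }t\quad\Longrightarrow\quad q(\mathsf{Goal})\le v\|q\|+\eta/4.$$

**Key ideas.** The hard triple is an action called $\mathtt{enter}$, which leads into a maze with unknown transitions. A successful passage through the maze spells out a word $y$. It earns at most a baseline $B$, plus one unit if $y\in\mathsf{Goal}$. Since the agent can always take $B$ instead, this unit must pay for all exploration.

The agent can also run a test $t$, aiming to earn $B+g_t(y)$. A test cannot read $y$. Instead, its own random transitions make *claims* about the letters of $y$, and these may be false. However, the agent can *challenge* a claim by jumping to a maze state which the claim excludes. If that state is on the successful path, she collects the maze's prize on top of her baseline. So claims must be almost always true when $\mathtt{enter}$ is recommended. In this way, the incentive constraints create correlations that the prior lacks.

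A challenge also lets the agent abandon a test. This is why the bet is placed on the last letter: until then, leaving is no better than not playing.

**Specification.** Take a box system of width $w$, and any $S,A\ge4w$. Set
$$H=2n+2,\qquad M=4Gnm,\qquad B=M+H-1,\qquad \theta=\frac1{2SAH},\qquad J=\frac{16M}{\theta}.$$
Note that $M\ge16$ and $M\ge H+G$. We describe nonnegative integer rewards, which are divided by $2J$ at the end. All random choices below are independent and are made once, when $\mu_\star$ is drawn. There are two versions of the instance, *closed* and *open*. The open one is used only in Section 5.

*Inner states.* Stage 2 has two *doors*, numbered 0 and 1. Each stage $3,\dots,H$ has $m$ *maze states*, named by $\Sigma$, and a state $\star$. Each of the $A$ actions at an inner state has its own next state and reward, drawn as follows.

- From a maze state or door 1, the next state is a uniform maze state. From $\star$, it is $\star$.
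- From door 0, the next state is uniform on $\Sigma$ in the closed instance, and on $\Sigma\cup\{\star\}$ in the open instance.
- The reward is a *bonus*, which is *on* with probability $1/2$ and is zero otherwise. Before stage $H$ the bonus is 1. At stage $H$ it is $M+1$ at goal labels, $M$ at other maze states, and $5M$ at $\star$.

*The entry triple.* At the initial state, called the root, action $\mathtt{enter}$ has reward 1. It leads to door 0 with probability $1/(4M)$, and to door 1 otherwise.

*Outer triples.* A node in layer $i$ of the box system is a state at stage $2i$. Stage $2i+1$ contains the *claims of round $i$*. A claim has a set $C$ and a payoff $u$, and stands for the assertion $y_i\in C$. For $i<n$, each edge leaving layer $i$ with set $C$ has its own *yes-claim* with set $C$ and *no-claim* with set $\Sigma\setminus C$, both with payoff 0. Each node of layer $n$, with bet $g$, has $m$ claims, with sets $\{b\}$ and payoffs $g(b)$.

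| State | Action | Base reward | Next state |
|---|---|---|---|
| root | stop | $B$ | rest |
| | test | $0$ | source |
| | side $j$, for $j=0,1$ | $0$ | door $j$ |
| node in layer $i<n$ | one per outgoing edge | $0$ | one of the edge's two claims, uniformly |
| node in layer $n$ | bet | $0$ | one of the node's $m$ claims, uniformly |
| claim $(C,u)$ | stop | $B+u$ | rest |
| | challenge $b$, for $b\notin C$ | $B+u$ | maze state $b$ |
| | continue (yes-claims only) | $0$ | head of the edge |
| rest (stages $2,\dots,H$) | wait | $0$ | rest |
| | audit (stage $H-1$ only) | $0$ | $\star$ or cap, uniformly |
| cap (stage $H$) | collect | $M$ | none |

Each state in the table is filled up to $A$ actions with independent copies of its first listed action. These triples are called *outer*. Besides its base reward, each has a bonus $J$, called a *jackpot*, which is on with probability $\theta$. Each stage uses at most $4w$ states, and the remaining states are unreachable.

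Jackpots aside, a trajectory earns at most $B+G+H<3M$ before the last stage. This gives the following fact.

**Fact 2.2.** Excluding jackpots, a trajectory earns at most $8M$. It earns at most $4M$ if it does not end at $\star$.

## 3 Analysis: A Doubly Exponential Lower Bound

**Theorem 3.1.** Let $S,A\ge80$, let $H\ge10$ be even, and put
$$L=\lfloor\min(S,A)/20\rfloor^{H/2-2}.$$
There is a simple prior on deterministic MDPs such that:

(a) some BIC algorithm traverses with probability one within a fixed finite number of episodes;

(b) every BIC algorithm that traverses within $K$ episodes with probability at least $1/2$ has $K\ge2^{L-1}$.

Part (b) holds even if the algorithm is told $\mu_\star$ in advance.

We show that boundedness makes $\mathtt{enter}$ hard to recommend, and that feasibility makes traversal possible. We then exhibit a system with both properties.

### 3.1 Analysis for a Single Episode

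Fix a BIC algorithm, an episode $k$, and a policy $\pi$ that plays $\mathtt{enter}$. Let
$$Q(\cdot)=\mathbb P[\mu_\star\in\cdot\,,\ \pi_k=\pi].$$
The last step of $\pi$ divides the models into three events. On $\mathsf{Win}$, it collects a bonus at a maze state. On $\mathsf{Star}$, it collects a bonus at $\star$. On $\mathsf{Miss}$, its last bonus is off. Let $Z_a$ be the event that the bonus of the triple $(\star,a,H)$ is on.

**Proposition 3.2.** If the box system is $v$-bounded, then in both instances
$$\max_a Q(Z_a)\le v\|Q\|/8+8\,Q(\mathsf{Star}).$$

*Proof.* On $\mathsf{Win}$, policy $\pi$ is in the maze from stage 3 onwards. Let $y_i$ be its state at stage $2i+2$, and let $q$ be the law of the word $y$ under $Q$ restricted to $\mathsf{Win}$. Put
$$s=q(\mathsf{Goal})+4M\,Q(\mathsf{Star}).$$
Policy $\pi$ earns at most $H-1=B-M$ before the last stage. So (1.1) gives
$$Q[V(\sigma)-B]\le s-M\,Q(\mathsf{Miss})\le s\qquad\text{for every policy }\sigma.\tag{3.1}$$

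*Step 1: deviations that stop at the root.* Stopping earns at least $B$, so $Q(\mathsf{Miss})\le s/M$. Next, consider stopping, waiting, auditing, and playing $a$ if $\star$ is reached. Whichever way the audit goes, this earns at least $B+M\mathbf 1_{Z_a}$. Hence
$$Q(Z_a)\le s/M.\tag{3.2}$$
Also $Q(\mathsf{Star})\le s/M$, by the definition of $s$.

*Step 2: early claims are rarely false.* Fix a test $t$. For $i\in[n]$ and $b\in\Sigma$, define a policy $\sigma_{i,b}$ as follows. It plays test and follows the edges of $t$. Before round $i$, it continues at yes-claims and stops at no-claims. In round $i$, it challenges $b$ if that action is available, and stops otherwise. At inner states it agrees with $\pi$. We use the same copy of each outer action in all these policies, so they meet the same claims for as long as they run.

Let $F_i$ be the event that $\mathsf{Win}$ holds, round $i$ is reached, and $y_i$ lies outside the set of the claim met there. On $F_i\cap\{y_i=b\}$, policy $\sigma_{i,b}$ joins the trajectory of $\pi$ and collects a final bonus of at least $M$. Therefore, for $i<n$,
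$$V(\sigma_{i,b})\ge B+M\,\mathbf 1\{F_i,\ y_i=b\}.$$
Summing (3.1) over $b$ gives $Q(F_i)\le ms/M$. So the event $\mathsf{Bad}=\mathsf{Miss}\cup\mathsf{Star}\cup F_1\cup\dots\cup F_{n-1}$ satisfies
$$Q(\mathsf{Bad})\le\big(2+(n-1)m\big)\,s/M\le s/(4G).$$

*Step 3: the tests nearly hold for $q$.* Let $\hat g$ be the payoff of the claim met in round $n$, or 0 if that round is not reached. Then
$$V(\sigma_{n,b})\ge B+\hat g+M\mathbf 1\{F_n,\ y_n=b\}.$$
Averaging (3.1) over $b$ gives
$$Q\big[\hat g+(M/m)\mathbf 1_{F_n}\big]\le s.$$
Outside $\mathsf{Bad}$, round $n$ is reached exactly when $y_i\in C_i$ for all $i<n$. If $F_n$ also fails, then $\hat g=g_t(y)$. Since $M/m\ge2G$, the integrand is at least $g_t(y)$ everywhere outside $\mathsf{Bad}$. On $\mathsf{Bad}$ it is at least $-G$. Consequently,
$$q[g_t]\le s+2G\,Q(\mathsf{Bad})\le2s.$$

This holds for every test. Definition 2.1 now gives $q(\mathsf{Goal})\le v\|Q\|+s/2$, and hence $s\le2v\|Q\|+8M\,Q(\mathsf{Star})$. Substitute this into (3.2) and use $M\ge16$. ∎

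### 3.2 Traversal Is Possible

Let $\phi$ be a nonnegative function on models. A *best response to $\phi$* is a policy that maximizes $\mathbb E[\phi(\mu_\star)V(\pi)]$. There are finitely many policies, so for fixed $\psi$ and small $\varepsilon>0$, every best response to $\phi+\varepsilon\psi$ is a best response to $\phi$.

The next lemma is a form of the hidden exploration of Mansour et al. (2020, 2022).

**Lemma 3.3.** Let $\phi$ take values in $[0,1]$, with smallest positive value $\delta$, and let $\pi$ be a best response to $\phi$. Suppose a BIC algorithm knows $\phi(\mu_\star)$ after a fixed number of episodes. It can be extended by $\lceil1/\delta\rceil$ BIC episodes so that $\pi$ is played whenever $\phi(\mu_\star)>0$.

*Proof.* Let $\ell=\lceil1/\delta\rceil$, let $\pi'$ be a best response to $1-\phi$, and draw $U$ uniformly from $[0,1)$. In the $j$-th new episode, recommend $\pi$ if $(U+j/\ell)\bmod1<\phi(\mu_\star)$, and recommend $\pi'$ otherwise. Given $\mu_\star$, the two cases have probabilities $\phi(\mu_\star)$ and $1-\phi(\mu_\star)$, so (1.1) holds. For some $j$ we have $(U+j/\ell)\bmod1<1/\ell\le\delta$. ∎

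**Lemma 3.4.** In both instances, some BIC algorithm of fixed finite length visits every reachable triple other than $\mathtt{enter}$, with probability one.

The proof, in Appendix A, adapts the idea behind Hidden Hallucination. The agent is led to believe that the explored bonuses are off, except along a path to an unexplored triple.

**Proposition 3.5.** If the box system is feasible, then in both instances some BIC algorithm of fixed finite length traverses with probability one.

*Proof.* For each word $y$ we fix an *honest model* $\mu_y$ in the support of the prior. Its *path* consists of maze state $y_i$ at stages $2i+1$ and $2i+2$, for all $i$. The model has the following properties.

- All actions at doors and path states have their bonuses on and lead along the path.
- All actions at other maze states have their bonuses off and lead to maze states off the path.
- All jackpots and all bonuses at $\star$ are off, and the audit leads to $\star$.
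- Every action at a node leads to a claim that is true of $y$.

In $\mu_y$, any policy that plays $\mathtt{enter}$ earns $B+\mathbf 1\{y\in\mathsf{Goal}\}$. A policy that plays a side action earns one less. A policy that stops at the root earns $B$.

Now consider a policy that plays test. Its actions at nodes and yes-claims trace a path in the box system, and this path does not depend on $y$. Every challenge it makes lands off the maze path, and so earns the same as stopping. If the policy leaves at a yes-claim, it earns $B$ in every honest model. Otherwise it traces a test $t$ and earns $B+g_t(y)$.

Let $q$ witness feasibility. On average over $y\sim q$, policies that play $\mathtt{enter}$ earn $B+q(\mathsf{Goal})$, and all others earn strictly less.

Run the algorithm of Lemma 3.4. Let $E_y$ be the event that $\mu_\star$ agrees with $\mu_y$ on all triples reachable in $\mu_y$, except possibly $\mathtt{enter}$. This event has positive probability, and the algorithm knows whether it holds. The values computed above are valid on $E_y$, whichever door $\mathtt{enter}$ leads to. So every best response to
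$$\phi_0=\sum_y q(y)\,\mathbf 1_{E_y}/\mathbb P[E_y]$$
plays $\mathtt{enter}$. The same holds for the everywhere positive function $\phi_0+\varepsilon$ when $\varepsilon$ is small. Rescale it to $[0,1]$ and apply Lemma 3.3. ∎

### 3.3 Full Proof of Theorem 3.1

**Addresses.** We encode integers by the reflected Gray code. Let $j<m^\ell$ have base-$m$ digits $d_1,\dots,d_\ell$. Let $j_i$ be the integer formed by the first $i$ digits, with $j_0=0$. The $i$-th letter of the *address* of $j$ is $d_i$ if $j_{i-1}$ is even, and $m-1-d_i$ otherwise. Decoding from left to right shows that this is a bijection onto $\Sigma^\ell$.

Call the last digit of $j$ that is smaller than $m-1$ its *pivot*. The addresses of $j$ and $j+1$ differ only at the pivot. Indeed, at later positions their digits are $m-1$ and $0$, and their prefixes have opposite parities. So the sets $\{j\}$ and $\{j,j+1\}$ are both boxes, that is, products of subsets of $\Sigma$.

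All these boxes are generated by a graph with at most 4 nodes and $4m$ edges per layer. A node records the parity of $j_i$ and whether a pivot has been declared. An edge chooses the next digit and, if that digit is below $m-1$, may declare it the pivot. After the pivot, only the digit $m-1$ is allowed. A pivot edge carries the letters of both $j$ and $j+1$, and any other edge carries one letter.

**Lemma 3.6.** Let $m\ge4$, $n\ge2$ and $L=m^{n-1}$. There is a feasible, $2^{1-L}$-bounded box system of width $5m$ with $G=8(n+2)$.

*Proof.* Read the first $n-1$ letters of a word as the address of an integer $j<L$. The goal labels are those $b\ge2$. We use three families of tests.

1. On the box $\{j\}$, bet 1 on labels $b\not\equiv j\pmod2$, and 0 on the others.
2. On the box $\{j,j+1\}$, bet $-1$ on labels $b\equiv j\pmod2$, and 2 on the others.
3. For each $i<n$, take the box of addresses whose $i$-th letter differs from that of $L-1$. Bet 1 on goal labels, and 0 on the others.

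The graph above generates the first two families. The third needs at most three more edges per layer and one more final node. So the width is at most $5m$.

For feasibility, give address $j$ mass proportional to $2^{-j}$. Give it the label $j\bmod2$, increased by 2 when $j=L-1$. Then every test has expectation zero, and the goal has positive mass.

For boundedness, suppose $q[g_t]\le\eta$ for all $t$. Let $\alpha_j$ and $e_j$ be the masses at address $j$ whose labels have the right and the wrong parity, respectively. Family 1 gives $e_j\le\eta$. Family 2 gives
$$2\alpha_{j+1}+2e_j-\alpha_j-e_{j+1}\le\eta,\qquad\text{so}\qquad\alpha_{j+1}\le\alpha_j/2+\eta.$$
Thus $\alpha_{L-1}\le2^{1-L}\|q\|+2\eta$. By family 3, the goal words at all other addresses have total mass at most $(n-1)\eta$. Hence
$$q(\mathsf{Goal})\le2^{1-L}\|q\|+(n+2)\eta.$$
Multiplying all bets by $4(n+2)$ completes the proof. ∎

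*Proof of Theorem 3.1.* Apply Lemma 3.6 with $m=\lfloor\min(S,A)/20\rfloor$ and $n=H/2-1$, and take the closed instance. Its prior is simple, and Proposition 3.5 gives part (a).

In the closed instance, the event $\mathsf{Star}$ is empty. Sum Proposition 3.2, with $v=2^{1-L}$, over all policies that play $\mathtt{enter}$. For every $k$ and $a$, this gives
$$\mathbb P[\pi_k\text{ plays }\mathtt{enter},\ Z_a]\le v/8.$$
Since $\mathbb P[Z_1\cup Z_2]=3/4$, the probability of playing $\mathtt{enter}$ within $K$ episodes is at most $1/4+Kv/4$. This triple is always reachable, so part (b) follows. The argument used only (1.1), and no restriction on what the algorithm knows. ∎

## 4 Extensions: Upper Bound and Computational Hardness

**Theorem 4.1.** Consider any prior on deterministic MDPs in which all rewards and the probabilities of all models are integer multiples of $1/D$. Some BIC algorithm visits all triples explorable in $\mu_\star$, with probability one, within
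$$SAH\cdot D\cdot(HD^2)^{R}$$
episodes, where $R=(SA)^H$. If the transitions are known, one can take $R=SAH$.

Simple priors have $\log D\le\mathrm{poly}(SAH)$. So Theorem 3.1 is tight up to the constant in the top exponent when $S$ and $A$ are polynomially related.

*Proof.* The procedure follows Mansour et al. (2022). For each model $\mu$ in the support we maintain a set $X(\mu)$ of triples, initially empty. The *record* of $\mu$ is $X(\mu)$ together with the rewards and next states of its triples. Models with the same record form a *class*. After each phase, the algorithm will have visited $X(\mu_\star)$ and will know the record of $\mu_\star$.

For a policy $\pi$, consider the functions $\phi$ with values in $[0,1]$ that are constant on classes and have $\pi$ as a best response. They form a polytope $\{0\le\phi\le1,\ W\phi\ge0\}$. The matrix $W$ has a row for each policy $\sigma$ and a column for each class $U$, with
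$$W_{\sigma,U}=D^2\,\mathbb E\big[\mathbf 1\{\mu_\star\in U\}\,(V(\pi)-V(\sigma))\big].$$

Suppose that for some $\pi$ and $\mu$, the trajectory of $\pi$ in $\mu$ leaves $X(\mu)$, and some $\phi$ in the polytope has $\phi(\mu)>0$. Choose such a $\phi$ at a vertex and apply Lemma 3.3. For each $\mu'$ in the class of $\mu$, add the trajectory of $\pi$ in $\mu'$ to $X(\mu')$. This constitutes one phase. There are at most $D$ models, so the procedure stops after at most $SAH\cdot D$ phases.

*The final sets contain all explorable triples.* Take any BIC algorithm, and suppose inductively that it stays within $X(\mu_\star)$ before episode $k$. With the same random seed, it behaves identically on any two models of the same class. So $\phi(\mu)=\mathbb P[\pi_k=\pi\mid\mu_\star=\mu]$ is constant on classes. By (1.1), it lies in the polytope of $\pi$. Since the procedure has stopped, $\pi$ stays within $X(\mu)$ whenever $\phi(\mu)>0$.

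*Length of a phase.* For each of the $(SA)^H$ sequences of states and actions, consider the function of $\mu$ that equals the sequence's total reward if it is a trajectory of $\mu$, and zero otherwise. Each $V(\sigma;\cdot)$ is a sum of such functions, so $W$ has rank at most $(SA)^H$. With known transitions, each $V(\sigma;\cdot)$ is a sum of individual rewards, so the rank is at most $SAH$.

At a vertex, the coordinates of $\phi$ outside $\{0,1\}$ solve a linear system with an integer right-hand side, whose matrix is a nonsingular square submatrix of $W$. This submatrix has at most $R$ rows. Each row is integral with $\ell_1$-norm at most $HD^2$, so the determinant is at most $(HD^2)^R$ in absolute value. By Cramer's rule, every positive coordinate of $\phi$ is at least $(HD^2)^{-R}$. Lemma 3.3 gives the bound. ∎

**Theorem 4.2.** Given the marginals of a fully independent prior as lists of rational numbers, it is EXP-complete to decide whether some BIC algorithm traverses with probability one. Hardness holds for simple priors.

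The reduction uses the following lemma, proved in Appendix B.

**Lemma 4.3.** For every language in EXP there is a polynomial-time map from inputs to box systems, with polynomially bounded $G$, such that members of the language give feasible systems and non-members give $0$-bounded systems.

*Proof of Theorem 4.2.* The procedure above computes the explorable triples of every model by solving exponentially many linear programs of exponential size. Traversal is possible exactly when all reachable triples are explorable. So the problem is in EXP.

For hardness, take the closed instance of the system in Lemma 4.3, with $S=A=4w$. For a member, Proposition 3.5 gives traversal. For a non-member, Proposition 3.2 shows that $\mathtt{enter}$ is almost surely never played on the event $Z_1$, which has probability $1/2$. ∎

## 5 Regret Implications

Without incentives, a deterministic MDP can be traversed in $SAH$ episodes, so total regret $SAH^2$ is achievable. With incentives, the total regret can be exponential in $H$ even when the optimal policy can be learned.

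**Theorem 5.1.** Let $S,A,H,L$ be as in Theorem 3.1. There is a simple prior for which some BIC algorithm has zero regret from some episode onwards, but every BIC algorithm has regret at least $1/\mathrm{poly}(SAH)$ in each episode
$$k\le \frac{L}{2\log_2(11A)}.$$

We use the open instance, in which $\mathtt{enter}$ is sometimes the only optimal action. A principal who has discovered this can use it to justify more exploration, an effect exploited by Sellke and Slivkins (2023). We show that the exploration probability grows at most geometrically from its doubly exponentially small start.

**Lemma 5.2.** In the open instance of a $v$-bounded system, every BIC algorithm has regret at least
$$\frac{\beta-v(11A)^k}{2J}\quad\text{in episode }k,\qquad\text{where }\beta=\frac1{32M(m+1)}.$$

*Proof.* Let $Z=\bigcup_aZ_a$. Let $p_k$ be the probability that $Z$ holds and $\mathtt{enter}$ is played in the first $k$ episodes. Fix $\pi$ and $Q$ as in Section 3.1, and put
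$$\zeta=\max_aQ(Z_a),\qquad \iota_\pi=\mathbb P[\pi_k=\pi,\ Z,\ \mathtt{enter}\text{ was played before episode }k].$$

The event $\mathsf{Star}$ requires that $\mathtt{enter}$ leads to door 0 and that $Z_a$ holds for $a=\pi(\star,H)$. Consider the event that $\pi_k=\pi$, $Z_a$ holds, and $\mathtt{enter}$ was not played earlier. It is determined by the algorithm's seed and the other triples, so it is independent of where $\mathtt{enter}$ leads. Therefore
$$Q(\mathsf{Star})\le\zeta/(4M)+\iota_\pi.$$
Proposition 3.2 gives $\zeta\le v\|Q\|/8+\zeta/8+8\iota_\pi$. It follows that $Q(Z)\le A\zeta\le A(v\|Q\|+10\iota_\pi)$. Summing over $\pi$ yields
$$p_k\le(1+10A)\,p_{k-1}+Av.$$
Since $p_0=0$, we obtain $p_k\le v(11A)^k$.

Now let $E$ be the event that all of the following hold:

- all jackpots are off;
- the audit leads to cap;
- $\mathtt{enter}$ leads to door 0;
- the first action at door 0 leads to $\star$;
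- $Z_1$ holds.

The first condition has probability at least $1-SAH\theta=1/2$. By independence, $\mathbb P[E]\ge\beta$.

On $E$, the optimal value $V_0$ from door 0 is at least $5M$, and playing $\mathtt{enter}$ can earn $V_0+1$. The side action to door 0 earns at most $V_0$. No other choice at the root can reach $\star$, so each earns at most $4M$ by Fact 2.2. Thus any policy that avoids $\mathtt{enter}$ loses at least one unit on $E$. As $E\subseteq Z$, this loss occurs in episode $k$ with probability at least $\beta-p_k$. Finally, divide by the reward scale $2J$. ∎

*Proof of Theorem 5.1.* Take the open instance of the system used for Theorem 3.1. By Proposition 3.5, a BIC algorithm can traverse it and then always recommend an optimal policy.

For $k$ in the stated range, $v(11A)^k\le2^{1-L/2}$. Since $m,n\ge4$, we have $L\ge64$ and
$$4/\beta=2^{12}\,n(n+2)\,m(m+1)\le2^{12}L^2\le2^{L/2}.$$
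So Lemma 5.2 gives regret at least $\beta/(4J)=1/\mathrm{poly}(SAH)$. ∎

**Corollary 5.3.** For fully independent priors, it is EXP-complete to decide whether some BIC algorithm has total regret $o(K)$ in $K$ episodes.

*Proof.* For hardness, use the open instance of the system in Lemma 4.3. Members admit bounded total regret by Proposition 3.5. Non-members force linear regret by Lemma 5.2 with $v=0$.

For membership in EXP, compute the explorable triples as in Section 4. If every model has an optimal trajectory made of explorable triples, the algorithm can find one and recommend it forever. Otherwise, regret is linear. ∎

## 6 Conclusions and Open Questions

The singly exponential guarantee of Hidden Hallucination cannot be extended to all MDPs that can be traversed, even under full independence. The cause is uncertainty about the transitions. With known transitions, policy values span a space of dimension at most $SAH$. With unknown transitions, the agent's deviations can express a linear program of exponential size.

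Two questions remain. First, our top exponents are of order $H\log\min(S,A)$ and $H\log(SA)$. Which is correct for fully independent priors when $S$ and $A$ are very different? Second, the construction relies on different trajectories earning exactly the same baseline. Does a small random perturbation of the reward values restore a singly exponential bound?

## Appendix A: Proof of Lemma 3.4

Fix a table $\kappa$ of transitions in the support of the prior. We construct a BIC algorithm that succeeds whenever the true transitions are $\kappa$. This suffices: we can run these finitely many algorithms one after another, each ignoring the data of its predecessors.

For a set $X$ of triples, let $\mathcal E_X$ be the event that the true transitions agree with $\kappa$ on $X$. We grow a set $X$ that does not contain $\mathtt{enter}$, starting from the empty set. Along with it, we maintain a BIC algorithm of fixed length that visits all of $X$ whenever $\mathcal E_X$ holds. This algorithm knows whether $\mathcal E_X$ holds, by checking that it has visited all of $X$ and seen the transitions prescribed by $\kappa$.

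Suppose some triple other than $\mathtt{enter}$ is reachable under $\kappa$ and lies outside $X$. Thanks to the side actions, it lies on a trajectory that avoids $\mathtt{enter}$. Let $e$ be the first triple of this trajectory outside $X$, and let $P\subseteq X$ be the set of triples before $e$.

Let $\mathcal E'\subseteq\mathcal E_X$ be the event that, among the triples of $X$, exactly those in $P$ have their bonuses on. It has positive probability, and the algorithm knows whether it holds. Conditioning on $\mathcal E'$ does not change the distribution of the bonus of $e$.

We claim that every best response to $\mathbf 1_{\mathcal E'}$ avoids $\mathtt{enter}$ and leaves $X$ under $\kappa$. Let $\sigma^*$ be a policy that follows $P$ and then plays $e$. We compare it with other policies $\sigma$, in expectation given $\mathcal E'$.

1. **Policy $\sigma$ plays $\mathtt{enter}$.** It meets no jackpot, so it earns at most $8M$. The first triple of $\sigma^*$ is outer, so $\sigma^*$ earns at least $\theta J=16M$.

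2. **Policy $\sigma$ stays in $X$ and misses an outer triple of $P\cup\{e\}$.** It collects jackpots only from $P$, so its expected jackpot total is at least $16M$ below that of $\sigma^*$. Its other rewards are at most $8M$.

3. **Policy $\sigma$ stays in $X$ and visits all outer triples of $P\cup\{e\}$.** Then $e$ is inner. Inner states lead only to inner states, so the outer triples form an initial segment of $P$. Both policies follow this segment. Afterwards, $\sigma$ collects only bonuses from $P$. Policy $\sigma^*$ collects all of these, and at least $1/2$ more in expectation from $e$.

In each case $\sigma^*$ is strictly better, which proves the claim.

For small $\varepsilon>0$, the claim also holds for $\phi=(1-\varepsilon)\mathbf 1_{\mathcal E'}+\varepsilon\mathbf 1_{\mathcal E_X}$. Take a best response $\pi$ to $\phi$, and let $e'\ne\mathtt{enter}$ be its first triple outside $X$ under $\kappa$. By Lemma 3.3, we can extend the algorithm so that it plays $\pi$, and therefore visits $e'$, whenever $\mathcal E_X$ holds. Replace $X$ by $X\cup\{e'\}$. After at most $SAH$ such steps, $X$ contains all the required triples. ∎

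## Appendix B: Proof of Lemma 4.3

**The tableau.** Fix a one-tape Turing machine that decides the language in exponential time. Its computation on a given input is described by the standard tableau over a finite set of symbols, with rows and columns $0,\dots,L-1$, for any sufficiently large $L$.

The *border* consists of row 0, which holds the initial configuration, and the two outer columns, which hold an end marker. Every other cell $(r,c)$ is *interior*. Its symbol is a fixed function $F$ of the symbols in its three *parents* $(r-1,c+\Delta)$, where $\Delta\in\{-1,0,1\}$. We may assume that the machine accepts exactly when the *verdict cell* $(L-1,1)$ holds an accepting symbol.

**Words.** A label consists of two parity bits, a symbol, three parent symbols, and a flag. Goal labels are those whose flag is set. Let $m$ be the number of labels, which is a constant, and take $L=m^\ell$ with $\ell$ polynomial in the input length. A word consists of the address of a row, the address of a column, and a label. Thus $n=2\ell+1$.

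A label is *legal* at cell $(r,c)$ if all of the following hold:

- its parity bits are those of $r$ and $c$;
- at a border cell, its symbol is the prescribed one;
- at an interior cell, its symbol is $F$ applied to its parent symbols;
- if its flag is set, its symbol is accepting.

**Tests.** Bets are zero except where specified.

1. For each cell, take that cell as the box, and bet 1 on illegal labels.
2. For each interior cell $(r,c)$, each $\Delta$, and each label $b$ with the parities of $(r,c)$, take the box $\{r-1,r\}\times\{c,c+\Delta\}$. Bet $2m$ on $b$. Bet $-1$ on each label that has the parities of $(r-1,c+\Delta)$ and whose symbol is the one that $b$ lists for that parent.
3. For each $i<n$, take the box of cells whose $i$-th address letter differs from that of the verdict cell. Bet 1 on goal labels.

These tests are generated by a graph of polynomial size. For families 1 and 2, run the graph of Section 3.3 on the row and then on the column. For each of the two integers $j$, let the nodes retain its parity, its pivot flag, $\min(j,N)$ and $\min(L-1-j,N)$, where $N$ is the input length plus three. These quantities can be updated digit by digit. They determine which cells of the box lie on the border and what those cells hold. In family 2, the last edge also selects $\Delta$ and $b$. Family 3 is generated as in Lemma 3.6. Merge the sources of the three graphs, and delete nodes that lead to no test.

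**Accepted inputs.** At each cell $(r,c)$, put mass proportional to $(2m)^{-r}$ on one legal label. This label carries the true symbol and, at interior cells, the true parent symbols. Set its flag only at the verdict cell.

Tests in families 1 and 3 have expectation zero. A test in family 2 has a positive term only if $b$ is the label chosen at $(r,c)$. In that case the parent's term cancels it, because $2m(2m)^{-r}=(2m)^{-(r-1)}$. So the system is feasible.

**Rejected inputs.** Suppose $q[g_t]\le\eta$ for all $t$. By family 1, the illegal words at any one cell have total mass at most $\eta$. Call a word *wrong* if its label is legal but its symbol differs from the true symbol of its cell. Let $\xi$ be the largest mass of a wrong word, or zero if there is none.

A wrong word of mass $\xi$ lies at an interior cell and lists an incorrect symbol for some parent. Consider the corresponding test in family 2. Its box has at most four cells, with distinct pairs of parities. So every word on which the test equals $-1$ is either illegal, or one of at most $m$ wrong words at that parent. Hence
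$$2m\xi-4\eta-m\xi\le\eta,\qquad\text{that is,}\qquad m\xi\le5\eta.$$

Since the machine rejects, every goal word at the verdict cell is illegal or wrong. These words have total mass at most $6\eta$. By family 3, the goal words at all other cells have total mass at most $(n-1)\eta$. Therefore $q(\mathsf{Goal})\le(n+5)\eta$.

Multiplying all bets by $4(n+5)$ makes the system $0$-bounded on rejected inputs, and preserves feasibility on accepted inputs. ∎
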